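# A square-root law for quadratic regularization of random assignments

Claude

*Autonomous unpublished manuscript*

## Abstract

We study quadratically regularized transport between $n$ unit supplies and $n$ unit demands. The costs are independent, identically distributed and nonnegative, with positive density at zero. Flows are either continuous or multiples of $1/q$. We first let $n$ tend to infinity and then let the regularization level $t$ tend to zero. With unit weights and the usual normalization of costs, the optimal value per origin is
$$\frac{\pi^2}{6}+t-\frac{2}{3\sqrt3}\,(1-q^{-2})\,t^{3/2}+o(t^{3/2}),$$
where $q=\infty$ denotes continuous flows. The fractional entries of an optimal plan become uniformly distributed over the available levels, with intensity $\sqrt{12t}$ per origin. Both laws extend to independent, identically distributed weights in a compact positive interval. They follow from a Fourier formula for a class of convex regularizers. The half-unit grid shows that the cheapest pair of perfect matchings differing in a small fraction $\delta$ of their edges has total excess cost $(4/9+o(1))\delta^3n$. As a consequence, we prove the scaling exponent three that Aldous and Percus conjectured for near-optimal mean-field matchings.

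## 1 Introduction

A unique linear-optimal transport plan survives quadratic regularization up to a threshold. González-Sanz and Nutz [2] determine that threshold for continuous problems, and the manuscript [1] determines it on every integer grid. A threshold records only the first cycle that moves. In a large instance, the relevant questions are how much of the plan has moved at a given regularization level, at what cost, and how much of this movement is prevented by indivisibility.

We answer these questions for unit margins and independent, identically distributed costs with positive density at zero. The size $n$ tends to infinity before the level $t$ tends to zero. The main result is an exact expansion of the optimal value through order $t^{3/2}$, on each fixed grid and for continuous flows. For unit quadratic weights, each fractional level $k/q$ is taken by about $n\sqrt{12t}/q$ entries. The grid of size $1/q$ captures the fraction $1-q^{-2}$ of the leading gain from splitting flows. Bounded heterogeneous weights, sampled independently, enter only through their mean.

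The half-unit grid also settles a question about unregularized matching. Aldous [4] proved that an assignment of nearly minimal cost shares nearly all its edges with the optimum. Aldous and Percus [5] predicted, from a nonrigorous cavity analysis and numerical work, that changing a fraction $\delta$ of the optimal matching costs order $\delta^3n$. The exponent two for the corresponding spanning-tree problem was proved in [6]. To our knowledge, the exponent three has not been proved before. We establish it, in probability, for both the complete bipartite graph and the complete graph. We obtain the exact constant when two matchings may move, and bounds within a factor of eight when one of them is held at the optimum. Recent work on the fluctuations of the optimal cost [7] and the number of near-optimal assignments [8] concerns different quantities.

The passage to infinite size follows established methods. The price recursion is a multi-unit form of the cavity recursion for matching [3, 4]; related recursions for capacitated allocation appear in [9]. Penalizing unmatched vertices, comparing extremal boundary conditions, and reducing the recursion to differential equations are taken from Wästlund [10] and Parisi and Wästlund [11]. The new step is the analysis near $t=0$. We find an identity that pairs the fractional levels at the two ends of a connection. Its quadratic term is a cyclic convolution, so each Fourier coefficient of the level distribution is determined by a square root.

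Section 2 defines the model and constructs its limit. Section 3 proves the expansion for convex regularizers. Sections 4 and 5 derive the quadratic replication law and the matching exponent. Appendix A contains the completion argument that removes the penalty.

## 2 Random transport grids and the price recursion

Let $\xi_e$, indexed by connections $e=(i,j)\in\{1,\dots,n\}^2$, be independent copies of a nonnegative random variable $\xi$ with
$$\lim_{y\downarrow0}\mathbb P(\xi\le y)/y=1. \tag{1}$$
Set $c_e=n\xi_e$. Write $P_\infty$ for the doubly stochastic matrices and $P_q=P_\infty\cap q^{-1}\mathbb Z^{n\times n}$ for a positive integer $q$. We consider
$$V_{n,q}(t)=\min_{x\in P_q}\Big\{c\cdot x+t\sum_e\phi_e(x_e)\Big\},\qquad t\ge0. \tag{2}$$

The $\phi_e$ are independent copies of a random convex function $\phi$ on $[0,1]$, and are independent of the costs. We assume that $\phi(0)=0$ and that $\phi$ has a deterministic Lipschitz constant. When $q=\infty$, we also assume that $\phi$ is $C^2$ with a deterministic bound on $\phi''$. The heterogeneous quadratic objective is the case $\phi_e(x)=b_ex^2$.

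Adding the same linear function to every $\phi_e$ changes the objective by a constant. In the proofs we may therefore assume that all slopes lie in $[0,S]$, for a constant $S$. Until Theorem 4, $q$ is finite. The marginal costs
$$s_k=q\,[\phi(k/q)-\phi((k-1)/q)],\qquad 1\le k\le q,$$
then satisfy $0\le s_1\le\dots\le s_q\le S$.

For $\theta>0$, the *truncated problem* allows each vertex to carry total flow at most one, and charges $\theta$ per unit of shortfall at each vertex. Denote its value by $V_n^\theta(t)$. Deleting the connections with $c_e\ge2\theta$ does not change this value.

Consider the truncated problem on a finite rooted tree. Let $U_k/q$ be the decrease in optimal cost when the requirement at the root drops from $1-(k-1)/q$ to $1-k/q$. We call $U$ the price vector of the root. If child $l$ has price vector $U^{(l)}$, the $j$th grid unit sent to it has net price
$$z_{lj}=c_l+ts_j^{(l)}-U_j^{(l)} .$$
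We call these numbers offers. The root fills its requirement with the cheapest offers or pays the penalty. By induction, $\theta\ge U_1\ge\dots\ge U_q\ge-\theta$, the offers of each child are nondecreasing in $j$, and
$$U_k=\min\{\theta,\ \text{the }(q-k+1)\text{th smallest offer}\}. \tag{3}$$
Missing offers count as $+\infty$.

For a law $\nu$ on such vectors, let $T\nu$ be the law of (3) when the $c_l$ form a unit-rate Poisson process on $[0,2\theta]$, with independent marks $s^{(l)}$ and $U^{(l)}\sim\nu$. The map $T$ is weakly continuous and reverses the coordinatewise stochastic order. For independent $U\sim T\nu$, $Y\sim\nu$ and $s$, define
$$A_k(x)=\mathbb P(U_k\ge x),\qquad a_k=A_k-A_{k+1},\qquad L_k(x)=\mathbb P(Y_k\ge ts_k-x),$$
with $A_{q+1}=0$, and put
$$J_k=\mathbb E(U_k+Y_k-ts_k)_+=\int_{-\theta}^{\theta}A_kL_k\,dx .$$
Here $A_k=1$ on $(-\infty,-\theta]$, $A_k=0$ on $(\theta,\infty)$, and $L_k=0$ on $(-\infty,-\theta)$.

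**Lemma 1 (Price recursion)** *The functions $A_k$ are $1$-Lipschitz on $(-\infty,\theta]$, and*
$$A_k'=-\sum_{l=k}^q a_lL_{l-k+1}\quad\text{a.e. on }(-\theta,\theta), \tag{4}$$
$$\sum_kJ_k=q-\sum_kA_k(\theta). \tag{5}$$
*The map $T$ has a unique fixed point $\mu$, and $T^r\nu\to\mu$ for every $\nu$. At this fixed point, $p:=A_1(\theta)$ tends to zero as $\theta\to\infty$ with $t$ fixed.*

*Proof.* For $x\le\theta$, let $N(x)$ count the offers below $x$, so that $A_k(x)=\mathbb P(N(x)\le q-k)$. The number of children with at least $k$ such offers has mean $\Lambda_k(x)=\mathbb E(x+Y_k-ts_k)_+$, and $\Lambda_k'=L_k$ almost everywhere. Poisson marking gives
$$\mathbb E z^{N(x)}=\exp\sum_{k=1}^q\Lambda_k(x)(z^k-z^{k-1}). \tag{6}$$
Differentiate in $x$, divide by $1-z$, and take the coefficient of $z^{q-k}$. This gives (4) and the Lipschitz bound. Summing (4) gives
$$\sum_kA_k'=-\sum_kA_kL_k, \tag{7}$$
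whose integral is (5).

The map $T$ sends the point mass at $(-\theta,\dots,-\theta)$ to the point mass at $(\theta,\dots,\theta)$. Its even iterates from these two laws converge monotonically to laws $\mu^-\le\mu^+$ with $T\mu^\pm=\mu^\mp$. All other iterates are enclosed between these extremal sequences.

Write $A_k^\pm$ for the tails of $\mu^\pm$, and $\Lambda_k^\pm$ for the means defined by $Y\sim\mu^\pm$. The quantity $J_k$ is symmetric in the laws of $U$ and $Y$. Hence (5) gives $\sum_kA_k^+(\theta)=\sum_kA_k^-(\theta)$, and the order forces equality term by term. By (6), the numbers $A_k(\theta)$ determine the numbers $\Lambda_k(\theta)$ successively. Thus the nondecreasing function $\Lambda_k^+-\Lambda_k^-$ vanishes at both $-\theta$ and $\theta$, and so vanishes between them. Formula (6) now shows that $\mu^+$ and $\mu^-$ have the same marginals. Since they are ordered, they are equal.

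At the fixed point, $\Lambda_1(\theta)\ge(2\theta-tS)p$. For large $\theta$, it follows that $p\le\mathbb P\{\operatorname{Poisson}((2\theta-tS)p)<q\}$, which forces $p\to0$. □

From now on, $U$ and $Y$ both have law $\mu$. Set
$$D^\theta(t)=\frac1q\sum_{k=1}^q\mathbb E\big[s_k(U_k+Y_k-ts_k)_+\big].$$

**Proposition 2 (The limiting value)** *For finite $q$ and $t\ge0$, the variables $V_n^\theta(t)/n$ and $V_{n,q}(t)/n$ converge in probability to constants $v^\theta(t)$ and $v_q(t)$. These do not depend on the law of $\xi$ satisfying (1). Moreover, $0\le D^\theta\le S$ and*
$$v^\theta(t)-v^\theta(0)=\int_0^tD^\theta(u)\,du,\qquad v_q(t)=\lim_{\theta\to\infty}v^\theta(t),\qquad v_q(0)=\frac{\pi^2}6. \tag{8}$$

*Proof.* Fix a connection $e$ and a depth $r\ge1$. Consider the graph of all other connections with cost below $2\theta$. By (1), the marked depth-$r$ neighborhoods of the endpoints of $e$ converge to two independent Poisson trees. They are independent of $(c_e,\phi_e)$.

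Take a truncated optimum $x$, and freeze its flows outside $e$ and these two trees. The remaining flows solve a tree problem with reduced requirements at the leaves. A leaf with requirement $j/q$ may be assigned prices $\theta$ for $k\le j$ and $-\theta$ for $k>j$. Indeed, the latter prices produce offers of at least $\theta$, which do not affect (3). If $\widehat U,\widehat Y$ are the resulting prices at the endpoints of $e$, then $x_e\ge k/q$ whenever
$$c_e<\widehat U_k+\widehat Y_k-ts_{e,k},$$
and $x_e<k/q$ under the reverse strict inequality.

Each endpoint price lies between the two prices obtained from constant leaf values $\pm\theta$. By Lemma 1, both bounds converge in law to $\mu$ as $n\to\infty$ and then $r\to\infty$. Since the bounds are ordered, their expected difference tends to zero. Also, $n\,\mathbb P(c_e\in I)\to|I|$ uniformly over intervals $I\subset[0,2\theta]$. Consequently,
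$$\frac1n\mathbb E\sum_e\phi_e(x_e)=\frac1{nq}\mathbb E\sum_{e,k}s_{e,k}\mathbf 1\{x_e\ge k/q\}\longrightarrow D^\theta(t).$$
The left side lies in $[0,S]$. The same argument applied to
$$V_n^\theta(t)=2\theta n+\frac1q\sum_{e,k}(c_e+ts_{e,k}-2\theta)\mathbf 1\{x_e\ge k/q\}$$
shows that $\mathbb EV_n^\theta(t)/n$ converges to a limit independent of the law of $\xi$. Changing the data at one vertex changes $V_n^\theta$ by at most $2\theta$, so its variance is $O(n)$. Its derivative in $t$ is almost everywhere $\sum_e\phi_e(x_e)$. Bounded convergence gives the first identity in (8).

Proposition A.2 gives the convergence of $V_{n,q}/n$ and the second identity. At $t=0$, problem (2) is the assignment problem for every $q$. Its limit for exponential costs is $\pi^2/6$ by [4]. □

## 3 The square-root law

The expansion depends on the mean curvature of the regularizer. For $1\le j,k<q$, put
$$h_k=\mathbb E(s_{k+1}-s_k),\qquad H_j=\sum_{k=1}^{q-1}h_k\Big(1-\cos\frac{2\pi jk}q\Big)\ge0,$$
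and define
$$\kappa_q(\phi)=\frac1{\sqrt6}\sum_{j=1}^{q-1}\frac{H_j^{3/2}}{q^2\sin^2(\pi j/q)}. \tag{9}$$
For continuous flows, define
$$\kappa_\infty(\phi)=\frac2{\sqrt6}\sum_{j=1}^\infty\frac{H_j^{3/2}}{\pi^2j^2},\qquad H_j=\int_0^1\mathbb E\phi''(y)\,(1-\cos2\pi jy)\,dy. \tag{10}$$
For finite $q$, let $\chi_k=\mathbb E\phi(k/q)-(k/q)\mathbb E\phi(1)$. Then $\chi_0=\chi_q=0$ and $h_k=q(\chi_{k+1}-2\chi_k+\chi_{k-1})$. Summation by parts gives
$$H_j=4q\sin^2\frac{\pi j}q\,\sum_{k=1}^{q-1}\chi_k\cos\frac{2\pi jk}q. \tag{11}$$

**Lemma 3 (Prices near zero regularization)** *Fix a finite $q$. Let $t\downarrow0$, with $\theta$ varying so that $p\le t^2$. Then*
$$D^\theta(t)=\mathbb E\phi(1)-\tfrac32\kappa_q(\phi)\sqrt t+o(\sqrt t). \tag{12}$$

*Proof.* All constants below depend only on $q$ and $S$. Since $p\ge A_q(\theta)\ge e^{-2\theta}$, we have $\theta\to\infty$. Write $f^*(x)=f(-x)$, and put
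$$\alpha=\sum_{k<q}a_k=A_1-A_q,\qquad R_k=A_k^*-L_k .$$
At the fixed point, $L_k(x)=\mathbb EA_k^*(x-ts_k)$. The function $A_k^*$ increases from zero to one, and is $1$-Lipschitz apart from a jump of at most $p$. Hence
$$R_k\ge0,\qquad\sup R_k=O(t),\qquad\int_{\mathbb R}R_k=O(t). \tag{13}$$
Unless stated otherwise, functions and integrals below are taken on $[-\theta,\theta]$.

*The convolution identity.* For $1\le k<q$, subtracting consecutive equations in (4) gives
$$a_k'=-a_kA_1^*+A_qa_{q-k}^*+\sum_{k<l<q}a_la_{l-k}^*+E_k, \tag{14}$$
where
$$E_k=A_q(R_{q-k+1}-R_{q-k})+O\Big(\alpha\sum_jR_j\Big). \tag{15}$$
By (13), both $\sup|E_k|$ and $\int|E_k|$ are $O(t)$. Reflect equation (14) with index $q-k$ and combine it with (14) itself. The terms that are linear in the fractional levels cancel, leaving
$$(a_k-a_{q-k}^*)'=-a_k\alpha^*-\alpha a_{q-k}^*+\sum_{\substack{1\le l,j<q\\ l-j\equiv k\ (\mathrm{mod}\ q)}}a_la_j^*+E_k+E_{q-k}^*. \tag{16}$$
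At $x=\pm\theta$, the expression being differentiated has absolute value at most $p\le t^2$.

*Uniform bounds.* Summing (16) over $k$ gives
$$(\alpha-\alpha^*)'=-\alpha\alpha^*-\sum_{l<q}a_la_l^*+\sum_{k<q}(E_k+E_k^*).$$
Integration shows that $\int\alpha\alpha^*=O(t)$. Every quadratic term in (16) is bounded by $\alpha\alpha^*$. Integrating (16) from $-\theta$ therefore yields
$$\sup|a_k-a_{q-k}^*|=O(t). \tag{17}$$
In particular, $\alpha^*=\alpha+O(t)$, and (14) gives $|\alpha'|\le C(\alpha+t)$. Every unit interval contains a point where $\alpha\alpha^*=O(t)$, and at that point $\alpha=O(\sqrt t)$. Gronwall's inequality on the interval gives
$$\sup\alpha=O(\sqrt t). \tag{18}$$

By (7), the derivative of $\sum_k(A_k+A_k^*)$ is $\sum_k(A_kR_k-A_k^*R_k^*)$. Thus this sum equals $q+O(t)$ throughout the interval. With (18), we obtain $A_k+A_j^*=1+O(\sqrt t)$ for all $j,k$. In particular,
$$A_q(0)=\tfrac12+O(\sqrt t),\qquad A_q'=-A_qL_1=-A_q(1-A_q)+O(\sqrt t).$$
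Set
$$A(x)=\frac1{1+e^x},\qquad w=A(1-A)=-A'.$$
It follows that $A_k\to A$ and $L_k\to1-A$ locally uniformly. The function $w$ is even, and
$$\int_{\mathbb R}w(1-A)=\frac12,\qquad\int_{\mathbb R}w^2=\frac16. \tag{19}$$

We also need tail bounds. For small $t$, monotonicity gives $L_k(x)\ge1/3$ when $x\ge0$. On this half-line, (4) yields $A_1'\le-A_1/3$ and
$$\alpha'=-\sum_{l<q}a_lL_l+A_q(L_1-L_q)\le-\frac\alpha3+C\sqrt t\,A_1 .$$
Consequently,
$$A_1(x)\le e^{-x/3},\qquad\alpha(x)\le C\sqrt t\,e^{-x/4}\qquad(x\ge0). \tag{20}$$
Bounds (18) and (20) justify each use of dominated convergence below.

*The limiting levels.* The functions $a_k/\sqrt t$, $k<q$, are uniformly bounded and uniformly Lipschitz. Along a subsequence they converge locally uniformly to functions $g_k\ge0$. Equations (14), (17) and (18) give $g_k'=(2A-1)g_k$. Since $w$ solves the same equation, $g_k=m_kw$ for constants $m_k\ge0$. By (17), $m_k=m_{q-k}$.

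To determine these constants, we first compute the integral of $E_k$. A change of variables gives
$$\frac1t\int A_qR_j=\int_{\mathbb R}\mathbb E\,\frac{A_q(x)-A_q(x+ts_j)}t\,A_j^*(x)\,dx\longrightarrow\mathbb Es_j\int_{\mathbb R}w(1-A)=\frac{\mathbb Es_j}2 .$$
Here $-A_q'=A_qL_1\to w$ locally uniformly, and the jump of $A_q$ at $\theta$ contributes at most $Sp$. By (13), (15) and (18),
$$\frac1t\int E_k\longrightarrow\frac{h_{q-k}}2 .$$

Let $\omega=e^{2\pi ij/q}$ with $1\le j<q$. Multiply (16) by $1-\omega^k$ and sum over $k$. The quadratic terms factor as
$$-\Big(\sum_{l<q}a_l(1-\omega^l)\Big)\Big(\sum_{l<q}a_l^*(1-\omega^{-l})\Big).$$
Now integrate, divide by $t$, and pass to the limit. The boundary term disappears. By the symmetry of the $m_k$, the number
$$\psi_j=\sum_{k<q}m_k(1-\omega^k)=\sum_{k<q}m_k\Big(1-\cos\frac{2\pi jk}q\Big)$$
is real and nonnegative. Using (19), we obtain
$$\frac{\psi_j^2}6=\sum_{k<q}\frac{h_k+h_{q-k}}2(1-\omega^k)=H_j .$$
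Fourier inversion gives
$$m_k=-\frac1q\sum_{j=1}^{q-1}\sqrt{6H_j}\,\cos\frac{2\pi jk}q. \tag{21}$$
The limits are thus independent of the subsequence.

*The derivative.* By (13), $J_k=\int A_kA_k^*+O(t)$. For $k<q$, it follows from (19) that
$$J_k-J_{k+1}=\int(a_kA_k^*+A_{k+1}a_k^*)+O(t)=m_k\sqrt t+o(\sqrt t).$$
The vector $s$ is bounded and independent of $U,Y$, so $D^\theta(t)=q^{-1}\sum_k(\mathbb Es_k)J_k+O(t)$. Substitute $\mathbb Es_k=\mathbb E\phi(1)+q(\chi_k-\chi_{k-1})$, use (5), and sum by parts. This gives
$$D^\theta(t)=\mathbb E\phi(1)+\sqrt t\sum_{k<q}\chi_km_k+o(\sqrt t).$$
By (11) and (21), the sum equals $-\frac32\kappa_q(\phi)$. □

**Theorem 4 (Continuous and grid values)** *Under the assumptions of Section 2, fix $q\in\{1,2,\dots,\infty\}$. For every $t\ge0$, the variable $V_{n,q}(t)/n$ converges in probability to a constant $v_q(t)$. As $t\downarrow0$,*
$$v_q(t)=\frac{\pi^2}6+t\,\mathbb E\phi(1)-\kappa_q(\phi)\,t^{3/2}+o(t^{3/2}). \tag{22}$$

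*Proof.* Suppose first that $q$ is finite. At each fixed level $u>0$, Lemma 1 gives $p\le u^2$ for all large $\theta$. Lemma 3 therefore implies
$$\limsup_{\theta\to\infty}\big|D^\theta(u)-\mathbb E\phi(1)+\tfrac32\kappa_q(\phi)\sqrt u\big|=o(\sqrt u).$$
Integrate over $0<u<t$. Since $D^\theta$ is uniformly bounded, the reverse Fatou lemma and (8) give (22).

For continuous flows, suppose $\phi''\le K$, and take a finite $q\ge3$. Let $\phi^-$ be the piecewise-linear function that agrees with $\phi$ at $0$ and $1$ and equals $\phi-K/q^2$ at the interior grid points. It is convex. On a grid interval $[y,y']$, the chord of $\phi$ exceeds $\phi(x)$ by at most $K(x-y)(y'-x)/2$. Hence $\phi^-\le\phi$.

By total unimodularity, the continuous problem with regularizer $\phi^-$ has an optimum in $P_q$. With the regularizer shown in brackets,
$$V_{n,q}[\phi^-]\le V_{n,\infty}[\phi]\le V_{n,q}[\phi]. \tag{23}$$
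A grid plan has at most $nq$ positive entries, so the outer values differ by at most $tKn/q$. This proves that $v_\infty(t)$ exists.

The coefficients $H_j$ of $\phi$ and $\phi^-$ on the grid are uniformly bounded and differ by $O(1/q)$. For each fixed $j$, they converge to the integral in (10). Also, $H_j=H_{q-j}$, and $q\sin(\pi j/q)\ge2j$ for $j\le q/2$. Dominated convergence shows that $\kappa_q(\phi)$ and $\kappa_q(\phi^-)$ both tend to $\kappa_\infty(\phi)$. In (23), let $n\to\infty$, then $t\downarrow0$, and finally $q\to\infty$. □

**Example 1 (The half-unit grid)** Let $q=2$ and $\phi(x)=x^2$. There is one fractional level, and (16) becomes
$$(a_1-a_1^*)'=-2a_1a_1^*+E_1+E_1^* .$$
Since $h_1=1$, integration gives $2m_1^2/6=1$. Thus $m_1=\sqrt3$ and
$$v_2(t)=\frac{\pi^2}6+t-\frac{t^{3/2}}{2\sqrt3}+o(t^{3/2}). \tag{24}$$
The square root arises because a source of order $t$ is balanced by a product of two fractional probabilities.

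## 4 Replication and the grid correction

Now take $\phi_e(x)=b_ex^2$. The weights are independent and identically distributed in a compact subinterval of $(0,\infty)$, and are independent of the costs. Write $\bar b=\mathbb Eb_e$ and $Q(x)=\sum_eb_ex_e^2$. As in [1], the grid $P_q$ describes $q$ indivisible units at every origin and destination.

For random variables $Z_n(t)$, write $Z_n(t)\simeq z\,t^\gamma$ if, for every $\eta>0$ and all sufficiently small $t>0$,
$$\lim_{n\to\infty}\mathbb P\big(|Z_n(t)-z\,t^\gamma|>\eta\,t^\gamma\big)=0 .$$
Let $\rho_q$ be the uniform probability measure on $\{0,1/q,\dots,(q-1)/q\}$, and let $\rho_\infty$ be Lebesgue measure on $[0,1]$. We use $1/\infty=0$.

**Theorem 5 (Quadratic replication law)** *Fix $q\in\{1,2,\dots,\infty\}$. As $t\downarrow0$,*
$$v_q(t)=\frac{\pi^2}6+\bar bt-\frac2{3\sqrt3}(1-q^{-2})(\bar bt)^{3/2}+o(t^{3/2}). \tag{25}$$
*Any choice of optimal plans $x$ satisfies*
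$$\frac1n\Big(c\cdot x-\min_{y\in P_\infty}c\cdot y\Big)\simeq\frac{1-q^{-2}}{3\sqrt3}(\bar bt)^{3/2}. \tag{26}$$
*For every $f\in C^2[0,1]$ with $f(0)=f(1)=0$, it also satisfies*
$$\frac1n\sum_ef(x_e)\simeq\sqrt{12\bar bt}\int f\,d\rho_q. \tag{27}$$

*Proof.* On every grid and in the continuous case, $H_j=2\bar b$. The identities $\sum_{j=1}^{q-1}\sin^{-2}(\pi j/q)=(q^2-1)/3$ and $\sum_{j\ge1}j^{-2}=\pi^2/6$ give
$$\kappa:=\kappa_q(\phi)=\frac2{3\sqrt3}(1-q^{-2})\bar b^{3/2}.$$
Theorem 4 proves (25).

For $|\eta|<1$, the plan $x$ is a competitor at level $(1+\eta)t$, so
$$V_{n,q}((1+\eta)t)-V_{n,q}(t)\le\eta tQ(x).$$
Apply (25) with both signs of $\eta$, and then let $\eta\to0$. This gives $Q(x)/n-\bar b\simeq-\frac32\kappa\sqrt t$. Subtracting $tQ(x)$ from the optimal value proves (26).

For small $|\eta|$, the regularizer $\phi+\eta f$ is convex and has the same value at $1$ as $\phi$. Using $x$ as a competitor gives
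$$V_{n,q}[\phi+\eta f]-V_{n,q}[\phi]\le\eta t\sum_ef(x_e).$$
By Theorem 4, again with both signs of $\eta$, it suffices to prove that
$$\frac d{d\eta}\kappa_q(\phi+\eta f)\Big|_{\eta=0}=-\sqrt{12\bar b}\int f\,d\rho_q. \tag{28}$$
For finite $q$, equations (9) and (11) show that the derivative is
$$\frac{\sqrt{12\bar b}}q\sum_{k=1}^{q-1}f(k/q)\sum_{j=1}^{q-1}\cos\frac{2\pi jk}q .$$
The inner sum is $-1$, which proves (28).

For $q=\infty$, integration by parts gives $dH_j/d\eta=4\pi^2j^2\int_0^1f(y)\cos(2\pi jy)\,dy$. These derivatives are bounded by $2\sup|f''|$, so (10) may be differentiated term by term. The result is
$$2\sqrt{12\bar b}\sum_{j\ge1}\int_0^1f(y)\cos(2\pi jy)\,dy .$$
The Fourier series of $f$ converges at zero to $f(0)=0$. The sum therefore equals $-\frac12\int_0^1f$. □

On a finite grid, (27) says that each fractional level occurs about $n\sqrt{12\bar bt}/q$ times. The number of fractional entries thus carries the first-order factor $1-1/q$, while the value gap is of second order:
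$$v_q(t)-v_\infty(t)=\frac2{3\sqrt3\,q^2}(\bar bt)^{3/2}+o(t^{3/2}).$$
For a fixed instance, [1, Theorem 5 and Proposition 6] exhibit the same two orders in the threshold and in the value. For $q\ge2$, formula (27) also shows that the threshold at which the linear optimum is abandoned tends to zero in probability in the present normalization.

## 5 Near-optimal matchings

We consider two graphs whose perfect matchings have $n$ edges. The first is $K_{n,n}$ with costs $n\xi_e$. The second is $K_{2n}$ with costs $2n\xi_e$. In both cases the $\xi_e$ are independent copies of a variable satisfying (1).

Let $M$ be a perfect matching of minimum cost. For perfect matchings $\sigma,\sigma'$, the distance $d(\sigma,\sigma')=|\sigma\setminus\sigma'|$ is a metric. Define
$$\varepsilon_n(\delta)=\frac1n\min\{c(\sigma)-c(M):d(\sigma,M)\ge\delta n\},$$
$$\widehat\varepsilon_n(\delta)=\frac1n\min\{c(\sigma)+c(\sigma')-2c(M):d(\sigma,\sigma')\ge\delta n\}.$$
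Up to normalization, $\varepsilon_n$ is the profile studied by Aldous and Percus [5].

**Theorem 6 (The exponent three)** *In both graphs, as $n\to\infty$ and then $\delta\downarrow0$,*
$$\widehat\varepsilon_n(\delta)\simeq\frac49\,\delta^3. \tag{29}$$
*Consequently, for every $\eta>0$ and all sufficiently small $\delta>0$,*
$$\lim_{n\to\infty}\mathbb P\Big\{\Big(\frac49-\eta\Big)\delta^3\le\varepsilon_n(\delta)\le\Big(\frac{32}9+\eta\Big)\delta^3\Big\}=1. \tag{30}$$

*Proof.* Take $q=2$ and unit weights, and identify matchings with their incidence vectors. Let $Z_n(t)$ be the minimum of $c\cdot x+tQ(x)$ over averages $x=(\sigma+\sigma')/2$ of two perfect matchings. We claim that $Z_n(t)/n\to v_2(t)$ in probability. In the bipartite graph, every plan in $P_2$ is such an average, so the claim is Proposition 2.

In the complete graph, the truncated problem has the same local limit and the same asymptotic number of edges in each cost interval. The treatment of $V_n^\theta$ in Proposition 2 does not use bipartiteness. The truncated value divided by $n$ therefore converges to the same $v^\theta(t)$. This gives the lower bound in the claim.

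For the upper bound, fix $\beta\in(0,1)$. Write $\xi_e=\min\{\xi_e',\xi_e''\}$, where the two variables are independent and have tails $\mathbb P(\xi>y)^{1-\beta}$ and $\mathbb P(\xi>y)^\beta$. Both $(1-\beta)\xi'$ and $\beta\xi''$ satisfy (1). Solve the truncated problem with costs $2n(1-\beta)\xi_e'$.

The edges with flow $1/2$ form disjoint paths and cycles. There are $o(n)$ cycles, in probability, because the graph of edges with cost below $2\theta$ has a bounded expected number of cycles of each fixed length. Delete one edge from every odd cycle. What remains is an average of two matchings. With probability tending to one, each leaves $O(n/\theta)$ vertices uncovered, and their average has original objective at most $(1-\beta)^{-1}(v^\theta(t)+o(1))n$.

For each of the two matchings, choose a balanced bipartition crossed by all its edges. These choices can be made independently of $\xi''$. Lemma A.1, applied to $\beta\xi''$ across each bipartition, completes both matchings at an additional objective cost $O(n/(\beta\sqrt\theta))$. Let $\theta\to\infty$ and then $\beta\to0$. This proves the claim.

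Since $Q((\sigma+\sigma')/2)=n-d(\sigma,\sigma')/2$, we have
$$\Gamma_n(t):=\frac1n\max_{\sigma,\sigma'}\{t\,d(\sigma,\sigma')-c(\sigma)-c(\sigma')+2c(M)\}=\frac2n\big(Z_n(0)+tn-Z_n(t)\big).$$
By (24), $\Gamma_n(t)\simeq t^{3/2}/\sqrt3$. The inequality $\widehat\varepsilon_n(\delta)\ge t\delta-\Gamma_n(t)$, with $t=4\delta^2/3$, gives the lower bound in (29).

For a maximizing pair, $d(\sigma,\sigma')/n$ is a subgradient of the convex function $\Gamma_n$. Comparing it with the difference quotients between $t$ and $(1\pm\eta)t$ gives
$$\frac{d(\sigma,\sigma')}n\simeq\frac{\sqrt{3t}}2,\qquad\frac{c(\sigma)+c(\sigma')-2c(M)}n\simeq\frac{t^{3/2}}{2\sqrt3}.$$
Take $t=\frac43(1+\eta)^2\delta^2$. For small $\delta$, this pair is feasible for $\widehat\varepsilon_n(\delta)$ with probability tending to one. Its normalized excess cost is $\simeq\frac49(1+\eta)^3\delta^3$. Letting $\eta\to0$ proves (29).

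Finally, the choice $\sigma'=M$ gives $\widehat\varepsilon_n(\delta)\le\varepsilon_n(\delta)$. If two matchings are at distance at least $2\delta n$, one of them is at distance at least $\delta n$ from $M$. Hence $\varepsilon_n(\delta)\le\widehat\varepsilon_n(2\delta)$, and (30) follows. □

**Remark 1 (The constant with a fixed optimum)** Theorem 6 determines the exponent of $\varepsilon_n$, but not its leading constant. Holding $M$ fixed makes the reward on a connection depend on the whole cost matrix, so Theorem 4 does not apply directly to that problem.

## A Completing partial matchings

The following is a standard expansion argument. We need a version that holds for all partial matchings at once and also limits the number of changed edges.

**Lemma A.1 (Uniform completion)** *There is an absolute constant $C$ such that, with probability tending to one, the following holds in $K_{n,n}$ with costs $n\xi_e$ satisfying (1). For every matching $\sigma_0$ with $n-k$ edges, there is a perfect matching $\sigma$ with*
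$$|\sigma\setminus\sigma_0|+c(\sigma\setminus\sigma_0)\le C\sqrt{nk}.$$

*Proof.* For $1\le m\le n/4$, set $K_m=48\log(en/m)$. For large $n$, condition (1) gives $\mathbb P(c_e\le K_m)\ge K_m/(2n)$ for all such $m$. The probability that some $m$ vertices on one side have fewer than $3m$ neighbors through edges of cost at most $K_m$ is bounded by
$$2\binom nm\binom n{3m}e^{-mK_m/8}\le2(en/m)^{-2m}.$$
The sum over $m$ tends to zero. Assume that no such set exists.

Suppose that a matching leaves $m\ge1$ vertices uncovered on each side. Search along alternating paths from the uncovered origins. Each step either reaches an uncovered destination or triples the number of origins reached. Once that number exceeds $n/4$, continue from $\lfloor n/4\rfloor$ of them. Within $O(\log(en/m))$ steps, the search finds an augmenting path or reaches more than half of the destinations.

Search in the same way from the uncovered destinations. If neither search has found an augmenting path, the first reaches the destination and the second reaches the origin of some matched edge. Joining the searches gives an augmenting path with $O(\log(en/m))$ new edges, each of cost $O(\log(en/m))$.

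Augment successively for $m=k,k-1,\dots,1$. The number and cost of all new edges are at most a constant times $\sum_{m\le k}\log^2(en/m)=O(\sqrt{nk})$. □

**Proposition A.2 (Removing the truncation)** *For finite $q$ and $t\ge0$, there is a constant $C'$, depending only on $tS$, such that for each $\theta>0$, with probability tending to one,*
$$0\le V_{n,q}(t)-V_n^\theta(t)\le C'n/\sqrt\theta .$$

*Proof.* The truncated problem is a relaxation, which gives the first inequality. Lemma A.1 with $k=n$ gives $V_{n,q}(t)\le(C+tS)n$. The missing mass $\Delta=n-\sum_ex_e$ of a truncated optimum $x$ is therefore at most $(C+tS)n/(2\theta)$.

By König's edge-coloring theorem, $qx$ is a sum of $q$ partial matchings. Their deficiencies have average $\Delta$. Complete each by Lemma A.1 and average the resulting perfect matchings. Removing flow does not increase $c\cdot x+t\sum_e\phi_e(x_e)$, and adding flow on $e$ increases it by at most $c_e+tS$ per unit. Concavity of the square root gives
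$$V_{n,q}(t)\le V_n^\theta(t)+C(1+tS)\sqrt{n\Delta},$$
which proves the claim. □
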